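\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\qed}{\mbox{$\Box$}}
\newcommand{\pf}{\noindent {\bf Proof:} }
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\title{Nearly Independent Parameter Priors for Gaussian DAG Models and the
Stability of the Wishart and Normal-Wishart Characterizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Geiger and Heckerman characterized the Wishart and normal-Wishart
distributions, in dimension $n\ge3$, by independence between the marginal and
the conditional parameters of a normal vector. We prove that both
characterizations are stable, at the optimal rate. If six of the independence
statements hold up to an error $\eps$ in total variation, then the prior is
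within $C\eps$ of a Wishart, respectively normal-Wishart, distribution. No
density, smoothness, or moment assumption is made on the prior. It need only
overlap some distribution that has a density, and $C$ depends only on that
distribution and on the overlap. Without such a condition the conclusion is
false. The original characterizations are the case $\eps=0$. As a consequence,
modular priors for Gaussian DAG models that nearly agree on complete models
give nearly the standard marginal likelihoods, uniformly in the sample size.
\end{abstract}

\section{Introduction}

Bayesian selection among directed acyclic graphical (DAG) models requires a
parameter prior for each of a very large number of graphs. A Gaussian DAG
model for $X_1,\ldots,X_n$ consists of one linear regression for each variable
on its parents. When the DAG is complete, the regressions parameterize the
whole normal family, with mean $\mu$ and precision matrix $W$. The usual way
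to keep the priors manageable is {\em global parameter independence}
(Spiegelhalter and Lauritzen, 1990), under which different regressions have
independent parameters.

Geiger and Heckerman (2002) determined what this assumption costs. Partition
the indices into a set $A$ (block 1) and its complement (block 2), and write
$W_{11.2}=W_{11}-W_{12}W_{22}^{-1}W_{12}'$. Global parameter independence for
all complete DAGs says that, for every $A$,
\begin{equation}\label{eq:ind}
\{\mu_1,\;W_{11.2}\}\quad\mbox{is independent of}\quad
\{\mu_2+W_{22}^{-1}W_{12}'\mu_1,\;W_{12},\;W_{22}\}.
\end{equation}
They proved that for $n\ge3$ a pdf of $(\mu,W)$ with this property is
normal-Wishart. Likewise, a pdf of $W$ that satisfies (\ref{eq:ind}) with the
means deleted is Wishart.

An elicited prior will at best satisfy (\ref{eq:ind}) approximately, and the
characterization says nothing about such a prior. It leaves open whether a
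little dependence buys a much richer class of priors. We show that it does not.

Let $\|\cdot\|$ be the total variation norm, so that mutually singular
distributions are at distance 2. For a prior $\nu$, let $\eps_A(\nu)$ be the
distance between the joint distribution of the two sides of (\ref{eq:ind}) and
the product of their distributions. For a prior on $W$ alone, delete the means.
We use only six sets:
\[
\eps(\nu)=\max\bigl\{\eps_A(\nu):\ A\mbox{ or its complement is }
\{1\},\ \{2\}\mbox{ or }\{3\}\bigr\}.
\]

Section~2 fixes coordinates and conventions. Section~3 shows that a prior
which is nearly an eigenvector of certain translation operators is nearly
normal-Wishart. Section~4 combines this with an analysis of two variables,
given in the appendix, to prove the theorem below. Section~5 shows that the
theorem is sharp and applies it to DAG models.

\vspace{1ex}
\noindent{\bf Theorem}
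{\em Let $n\ge3$, let $\lambda$ be any distribution of $(\mu,W)$ that has a
pdf, and let $\kappa>0$. There is a constant $C=C(n,\lambda,\kappa)$ such
that, for every distribution $\nu$ with $\|\nu-\lambda\|\le2-\kappa$, some
normal-Wishart distribution $\omega$ satisfies
\[
\|\nu-\omega\|\le C\,\eps(\nu).
\]
Conversely, $\|\nu-\omega\|\ge\eps(\nu)/3$ for every $\nu$ and every
normal-Wishart $\omega$. The same statements hold for distributions of $W$ and
the Wishart family.}
\vspace{1ex}

Thus the amount of dependence and the distance from the conjugate family are
equal up to constant factors. Taking $\lambda=\nu$ and $\eps(\nu)=0$ recovers
the two characterizations of Geiger and Heckerman, which our proof does not use.

The closest later work is by Massam and Weso{\l}owski (2006). They connected
the Wishart characterization with the Matsumoto--Yor property and showed that
three pairs of block partitionings suffice. We use this connection, together
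with the scalar converse of that property proved by Letac and Weso{\l}owski
(2000). Matrix converses and extensions, for positive and continuous or smooth
densities, are due to the latter authors, to Ko{\l}odziejek (2017), and to
Letac, Piccioni, and Weso{\l}owski (2026). All of these results assume exact
independence. Stability of characterizations is a classical subject, especially
for the normal distribution (Kagan, Linnik, and Rao, 1973; Lukacs, 1977;
Mahvari and Kramer, 2023). We know of no earlier stability result, with or
without a rate, for the two characterizations considered here.

\section{The Measurement of Parameter Dependence}

We work with the canonical parameter $P=(\xi,W)$, where $\xi=W\mu$. It ranges
over the open convex cone $\Theta_n=\{W>0\}$ in the vector space $V_n$ of pairs
formed by a vector and a symmetric matrix. Put
\[
P_A=(\xi_1-W_{12}W_{22}^{-1}\xi_2,\;W_{11.2})=(W_{11.2}\mu_1,\;W_{11.2}),
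\qquad P^A=(\xi_2,W_{12},W_{22}).
\]
These are one-to-one functions of the two sides of (\ref{eq:ind}). The map
$P\mapsto(P_A,P^A)$ is a diffeomorphism onto a product set and has Jacobian 1.
If $\nu_A$ and $\nu^A$ are the two marginals of $\nu$, then
$\eps_A(\nu)=\|\nu-\nu_A\otimes\nu^A\|$.

Taking an image of a measure does not increase its norm. This has two
consequences. First, if $\nu$ is within $\delta$ of any product distribution of
$(P_A,P^A)$, then $\eps_A(\nu)\le3\delta$. Second,
$\eps_A(\nu_D)\le\eps_A(\nu)$ when $A\subset D$, because $(P_D)_A=P_A$ and
$(P_D)^A$ is a function of $P^A$.

For $\beta>-3/2$ and $a>0$ define, in every dimension,
\[
k(P)=|W|^\beta\exp\{-a\,\xi'W^{-1}\xi\}
\]
on $\Theta_n$, and $k=0$ elsewhere. On $\Theta_n$ we have
\begin{equation}\label{eq:factor}
k(P)=k(P_A)\,k(\xi_2,W_{22}).
\end{equation}
Every linear form $\ell$ on $V_n$ determines a vector $\eta$ and a symmetric
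matrix $T$ through
\begin{equation}\label{eq:exponent}
a\,\xi'W^{-1}\xi+\ell(P)=\tr\{TW\}+a(\mu-\eta)'W(\mu-\eta).
\end{equation}
Integrating $ke^{-\ell}$ over $\xi$ leaves a multiple of
$|W|^{\beta+1/2}e^{-\tr\{TW\}}$. Hence $ke^{-\ell}dP$ is finite exactly when
$T>0$, and after normalization these measures are the normal-Wishart
distributions. We call $(\beta,a)$ the {\em indices} of the distribution.

The parameter $P$ is the sum of $P_A$, padded with zeros, and a function of
$P^A$. So by (\ref{eq:factor}) a normal-Wishart $\omega$ equals
$\omega_A\otimes\omega^A$, and $\omega_A$ is normal-Wishart with the same
indices. In particular, $\|\nu-\omega\|\ge\eps_A(\nu)/3$ for every $\nu$ and
$A$. The same holds for Wishart distributions, which proves the converse part
of the theorem.

We shall use a standard fact about exponential families with affinely
independent statistics. On the interior of the natural parameter domain, the
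map from parameters to distributions is injective and continuously
differentiable in norm. Its derivative at $\omega$ is injective, and its range
consists of the measures $\Phi\omega$, where $\Phi$ is an affine function of
the statistics with $\int\Phi\,d\omega=0$. In particular, the map is
bi-Lipschitz on compact sets.

The direct part of the theorem is proved by contradiction, so we deal with a
sequence of priors and a sequence of numbers $\eps\ge0$ tending to zero. We
suppress the index of the sequence. Objects called {\em fixed} do not depend on
it, and the symbols $O(\eps)$ and $o(1)$, applied to measures, refer to the
norm. We pass to subsequences freely. Three terms will be convenient.
\begin{itemize}
\item A sequence of normal-Wishart distributions is {\em convergent} if its
parameters converge to those of a normal-Wishart distribution.
\item A sequence of positive measures on an open set is {\em tame} if they have
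densities bounded by a fixed constant and supported in a fixed compact subset.
\item A sequence of distributions $\nu$ is {\em anchored} if $\nu\ge r$ for a
tame sequence $r$ whose masses are bounded away from zero.
\end{itemize}
If $\|\nu-\lambda\|\le2-\kappa$, then the minimum $\nu\wedge\lambda$ has mass
at least $\kappa/2$. Restricting it to a large compact set on which the pdf of
$\lambda$ is bounded shows that $\nu$ is anchored. If $\nu$ is anchored, so are
$\nu_A$ and $\nu^A$. The compact set can always be chosen to avoid a given
closed null set.

\section{Translation of Gaussian Parameter Priors}

In this section the indices $(\beta,a)$ form a sequence converging in
$(-3/2,\infty)\times(0,\infty)$. Let $H\in V_n$ have a positive semidefinite
matrix part. For a measure $m$ on $\Theta_n$, let $R_Hm$ be the image of
\[
\frac{k(P-H)}{k(P)}\,m(dP)
\]
under $P\mapsto P-H$. It is again a measure on $\Theta_n$, and
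\begin{equation}\label{eq:semigroup}
R_HR_{H'}=R_{H+H'},\qquad R_H(ke^{-\ell}dP)=e^{-\ell(H)}\,ke^{-\ell}dP.
\end{equation}
For $t=(t_1,t_2)\in\Theta_1=\R\times(0,\infty)$ and $h\in\R^n$, write
$t\cdot h=(t_1h,\;t_2hh')$. The operator $R_{t\cdot h}$ can be unbounded when
$\beta<0$, but it is bounded on average.

\begin{lemma}\label{lem:average}
For every fixed compact $B\subset\Theta_1$ there is a fixed $C$ such that
$\int_B\|R_{t\cdot h}m\|\,dt\le C\|m\|$ for all $h\ne0$ and all finite signed
measures $m$.
\end{lemma}

\pf A change of coordinates $(\xi,W)\mapsto(g\xi,gWg')$ multiplies $k$ by a
constant, so we may take $h=e_1$. Subtracting $t\cdot e_1$ replaces $P_{\{1\}}$
by $P_{\{1\}}-t$ and leaves $P^{\{1\}}$ unchanged. Write $P_{\{1\}}=(u\mu_1,u)$
and $t=(\tau s,\tau)$. By (\ref{eq:factor}), the ratio $k(P-t\cdot e_1)/k(P)$
is zero for $\tau\ge u$, and otherwise equals
\[
(1-\tau/u)^\beta\,e^{a\tau s^2}
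\exp\Bigl\{-\frac{a\tau(s-\mu_1)^2}{1-\tau/u}\Bigr\}.
\]
On $B$, the variable $s$ is bounded and $0<\tau_0\le\tau\le\tau_1$. Integrating
first in $s$, we bound the integral of the ratio over $B$ by a constant times
\[
\int_0^{\min(u,\tau_1)}(1-\tau/u)^{\beta+1/2}\,d\tau .
\]
This is bounded uniformly in $u$, because $\beta+1/2$ has a limit greater than
$-1$. \qed

\begin{lemma}\label{lem:eigen}
Suppose $\nu=\omega\otimes g+O(\eps)$ in the coordinates $(P_A,P^A)$. Here $g$
is a distribution, and $\omega$ is a convergent normal-Wishart sequence with
indices $(\beta,a)$ and linear form $\ell$. Then for every fixed $h\ne0$
supported in $A$ and every fixed compact $B\subset\Theta_1$,
\[
\int_B\|R_{t\cdot h}\nu-e^{-\ell(t\cdot h)}\nu\|\,dt=O(\eps).
\]
\end{lemma}

\pf The translation acts on $P_A$ alone. By (\ref{eq:factor}) and
(\ref{eq:semigroup}), the integrand vanishes when $\nu$ is replaced by
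$\omega\otimes g$. Apply Lemma~\ref{lem:average} to the difference. \qed

\vspace{1ex}
Our aim is a converse of Lemma~\ref{lem:eigen}. It requires a Poincar\'e
inequality.

\begin{lemma}\label{lem:poincare}
Let $\omega$ be a convergent normal-Wishart sequence, fix $\delta>0$, and put
$U=\{P:W>\delta I\}$. There is a fixed $C$ such that every smooth $G$ on
$\Theta_n$ satisfies $\int_U|G-\bar G|\,d\omega\le C\int_U|\nabla G|\,d\omega$
for some number $\bar G$.
\end{lemma}

\pf Let $E(P)$ denote the function (\ref{eq:exponent}). It is convex, and for
fixed positive $c'$ and $c$,
\[
E(P)\ge c'\tr W+a|\xi-W\eta|^2/\tr W\ge c|P|.
\]
Use polar coordinates, with radius $r$, about a fixed point $P_0$ of the convex
set $U$. Convexity gives $\partial_rE\ge(E(P)-E(P_0))/r\ge c/2$ for large $r$.
On $U$ we also have $\partial_r\log|W|=(n-\tr\{W^{-1}W_0\})/r=O(1/r)$.
Therefore the radial weight $w(r)=r^{\dim V_n-1}|W|^\beta e^{-E}$ satisfies
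$w'\le-cw/4$ beyond a fixed radius $r_0$. On each ray in $U$, the integral of
$w$ beyond $r\ge r_0$ is thus at most $4w(r)/c$. By Fubini's theorem,
\[
\int_U|F|\,d\omega\le\frac4c\int_U|\partial_rF|\,d\omega
\]
for every smooth $F$ that vanishes for $r\le r_0$.

Let $\bar G$ be the Lebesgue mean of $G$ on $U_0=U\cap\{r<r_0+1\}$. Take
$F=\chi(r)(G-\bar G)$, where $\chi$ rises from 0 to 1 on $[r_0,r_0+1]$. It
remains to bound $\int_{U_0}|G-\bar G|\,d\omega$. The set $U_0$ is bounded and
convex, and on it the density of $\omega$ lies between fixed positive
constants. So the ordinary Poincar\'e inequality applies. \qed

\vspace{1ex}
For a distribution $\nu$ put
\[
\Delta_\nu(H)=\bigl\|\,R_H\nu-\|R_H\nu\|\,\nu\,\bigr\|,
\]
with the value $\infty$ if $R_H\nu$ is infinite. Note that
$\Delta_\nu(H)\le2\|R_H\nu-c\nu\|$ for every $c\ge0$.

\begin{theorem}\label{thm:translate}
Let the distributions $\nu$ give mass bounded away from zero to a fixed compact
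$K\subset\Theta_n$. Let $M=n(n+1)/2$, and let $h_1,\ldots,h_M$ be convergent
sequences of vectors such that the limits of the $h_ih_i'$ form a basis of the
symmetric matrices. Let $B\subset\Theta_1$ be a fixed closed square such that
the sets $K-t\cdot h_i$, $t\in B$, lie in a fixed compact subset of $\Theta_n$.
If
\[
\int_B\Delta_\nu(t\cdot h_i)\,dt=O(\eps),\qquad i=1,\ldots,M,
\]
then along a subsequence $\nu=\omega+O(\eps)$, where $\omega$ is a convergent
normal-Wishart sequence with indices $(\beta,a)$.
\end{theorem}

Given $K$ and a bound on the $h_i$, the condition on $B$ holds for every square
close enough to the origin.

\vspace{1ex}
\pf Fix a smooth pdf $\psi$ supported in the interior of $B$, and put
$S_i=\int\psi(t)R_{t\cdot h_i}\,dt$. Define $S_{i1}$ and $S_{i2}$ in the same
way, with $-\partial_1\psi$ and $-\partial_2\psi$ in place of $\psi$. These
operators commute, and they are uniformly bounded by Lemma~\ref{lem:average}.
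By hypothesis, each maps $\nu$ to a bounded multiple of $\nu$, up to $O(\eps)$.
For $S_i$ the multiplier is $\int\psi(t)\|R_{t\cdot h_i}\nu\|\,dt$, which is
bounded away from zero by the conditions on $K$ and $B$. Hence
$S=S_1\cdots S_M$ satisfies
\begin{equation}\label{eq:S}
S\nu=c\nu+O(\eps),
\end{equation}
where $c$ lies between fixed positive constants.

The linear map $(t^1,\ldots,t^M)\mapsto\sum t^i\cdot h_i$ is onto $V_n$. It
therefore carries $\prod\psi(t^i)$ to a smooth pdf $\rho$. The support of
$\rho$ is compact and lies in $U=\{W>\delta I\}$ for a fixed $\delta>0$. By
(\ref{eq:semigroup}),
\[
S\nu=kF\,dP,\qquad F(P)=\int\rho(Q-P)\,\frac{\nu(dQ)}{k(Q)},
\]
and $F$ is smooth on $\Theta_n$.

Replacing the factor $S_i$ by $S_{i1}$ or $S_{i2}$ replaces $F$ by its
derivative in the direction $(h_i,0)$ or $(0,h_ih_i')$. Each coordinate vector
of $V_n$ is a combination of these directions with bounded coefficients. So
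each partial derivative of $F$, multiplied by $k\,dP$, is a bounded multiple of
$\nu$ up to $O(\eps)$. Comparing with (\ref{eq:S}), we find a bounded sequence
of linear forms $\ell$ with $\int|\nabla F+F\nabla\ell|\,k\,dP=O(\eps)$. Put
$G=e^\ell F/c$ and $m=ke^{-\ell}dP$. Then
\begin{equation}\label{eq:G}
\nu=Gm+O(\eps),\qquad\int|\nabla G|\,dm=O(\eps).
\end{equation}

We may assume that $\ell$ converges. By (\ref{eq:G}) and the Poincar\'e
inequality on compact convex subsets of $\Theta_n$, a subsequence of $G$
converges locally in $L^1$ to a constant. The constant is positive, because
$\nu(K)$ is bounded away from zero. Since $\nu$ has mass 1, the limit of $m$ is
a finite measure, so its matrix $T$ is positive definite. Thus
$\omega=m/\|m\|$ is eventually defined and is a convergent normal-Wishart
sequence.

By Lemma~\ref{lem:poincare} and (\ref{eq:G}), the restriction of $\nu-\bar Gm$
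to $U$ is $O(\eps)$. The operator $S$ annihilates every measure carried by the
complement of $U$, so $S\nu=\bar G\,Sm+O(\eps)$. By (\ref{eq:semigroup}), $Sm$
is a multiple of $m$. Now (\ref{eq:S}) shows that $\nu$ is a multiple of
$\omega$ up to $O(\eps)$. Comparing masses, the multiplier is $1+O(\eps)$. \qed

\section{Stable Characterization of Two Probability Distributions}

The starting point is the case of two variables. There the independence
statements do not determine the prior, but they do control its one-variable
marginals.

\begin{theorem}\label{thm:two}
Let $\nu$ be an anchored sequence on $\Theta_2$ with
$\eps_{\{1\}}(\nu)\le\eps$ and $\eps_{\{2\}}(\nu)\le\eps$. Along a subsequence,
$\nu_{\{i\}}=\omega_i+O(\eps)$ for $i=1,2$, where $\omega_1$ and $\omega_2$ are
convergent normal-Wishart sequences on $\Theta_1$ with the same indices.
\end{theorem}

The proof is in the appendix. From one variable we pass to $n-1$ variables, and
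then to all $n$. The first passage is a quantitative form of an observation of
Geiger and Heckerman: changing a diagonal entry translates the opposite Schur
complement.

\begin{theorem}\label{thm:nw}
Let $n\ge3$, let $\lambda$ be a distribution on $\Theta_n$ with a pdf, and let
$\kappa>0$. There is a constant $C$ such that every distribution $\nu$ with
$\|\nu-\lambda\|\le2-\kappa$ is within $C\eps(\nu)$ of a normal-Wishart
distribution.
\end{theorem}

\pf Otherwise there is an anchored sequence whose $j$th term satisfies
$\|\nu-\omega\|>j\,\eps(\nu)$ for all normal-Wishart $\omega$. Then
$\eps=\eps(\nu)$ tends to zero. We reach a contradiction by showing that
$\nu=\omega+O(\eps)$ along a subsequence.

{\em One variable.} Apply Theorem~\ref{thm:two} to $\nu_{\{1,2\}}$ and to
$\nu_{\{1,3\}}$. The two resulting approximations of $\nu_{\{1\}}$ differ by
$O(\eps)$, so their indices differ by $O(\eps)$. After an adjustment of that
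size,
\begin{equation}\label{eq:one}
\nu=\omega_i\otimes\nu^{\{i\}}+O(\eps),\qquad i=1,2,3,
\end{equation}
where the $\omega_i$ are convergent normal-Wishart sequences with common
indices $(\beta,a)$. We define $k$ and $R_H$ with these indices.

{\em All variables but one.} Fix $i\le3$ and let $A$ be the complement of
$\{i\}$. Put $f=\nu_A$ and $g=\nu^A$. Write $P^A=\phi=(p,w,y)$, where
$p=\xi_i$, $y=w_{ii}$, and $w\in\R^{n-1}$ is the rest of column $i$. Since
$f\otimes g=\nu+O(\eps)$, Equation~(\ref{eq:one}) and Lemma~\ref{lem:eigen}
give
\begin{equation}\label{eq:fg}
\int_{B'}\|R_{t\cdot e_i}(f\otimes g)-c(t)\,f\otimes g\|\,dt=O(\eps)
\end{equation}
for suitable numbers $c(t)$ and every fixed compact $B'\subset\Theta_1$.

For $t_2<y$, subtracting $t\cdot e_i$ from $P$ replaces $\phi$ by
$\phi_t=(p-t_1,w,y-t_2)$ and replaces $P_A$ by $P_A-s\cdot w$, where
\[
s=s(\phi,t)=\Bigl(\frac{p-t_1}{y-t_2}-\frac py,\ \
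\frac1{y-t_2}-\frac1y\Bigr).
\]
Put $J(\phi,t)=k(p-t_1,y-t_2)/k(p,y)$, which vanishes for $t_2\ge y$. By
(\ref{eq:factor}),
\[
R_{t\cdot e_i}(f\otimes g)=
\int J(\phi,t)\,(R_{s\cdot w}f)\otimes\delta_{\phi_t}\ g(d\phi).
\]
This measure is finite for almost every $t$. Its distance from the product of
$f$ with its own second marginal equals $\int J\,\Delta_f(s\cdot w)\,dg$, and
is at most twice its distance from $c(t)f\otimes g$. Hence
\[
\int_{B'}\int J(\phi,t)\,\Delta_f(s\cdot w)\,g(d\phi)\,dt=O(\eps).
\]

Let $r\le g$ be tame, with mass bounded away from zero and support in a fixed
compact set $L$. Fix a square $B$ so close to the origin that the condition of
Theorem~\ref{thm:translate} holds for the anchored sequence $f$ and all vectors
$w$ occurring in $L$. For each $\phi$, the map $t\mapsto s$ is a diffeomorphism
from $\{0<t_2<y\}$ onto $\Theta_1$. For $\phi\in L$ and $s\in B$, the point $t$
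stays in a fixed compact $B'$, and both $J$ and the absolute Jacobian lie
between fixed positive constants. Therefore
\[
\int\int_B\Delta_f(s\cdot w)\,ds\ r(d\phi)=O(\eps).
\]

By Markov's inequality and tameness, the inner integral is at most a fixed
multiple of $\eps$ on a set of vectors $w$ that is uniformly bounded and has
Lebesgue measure bounded away from zero. Let $M=n(n-1)/2$. The determinant of
the system $w_1w_1',\ldots,w_Mw_M'$ is a nonzero polynomial in
$w_1,\ldots,w_M$. Within a bounded set, the region where its absolute value is
below $\delta$ has measure tending to zero with $\delta$. So we can choose $M$
vectors in our set whose determinant is bounded away from zero, and we may
assume that they converge. Theorem~\ref{thm:translate} now gives
$\nu_A=\omega_A+O(\eps)$, where $\omega_A$ is a convergent normal-Wishart
sequence with indices $(\beta,a)$.

{\em All variables.} We now have $\nu=\omega_A\otimes\nu^A+O(\eps)$ whenever
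$A$ is the complement of $\{1\}$, $\{2\}$, or $\{3\}$. Each of the vectors
$e_l$ and $e_l+e_m$, $l<m$, is supported in one of these three sets. Their
outer squares form a basis of the symmetric matrices. By
Lemma~\ref{lem:eigen}, they satisfy the hypothesis of
Theorem~\ref{thm:translate}, which yields $\nu=\omega+O(\eps)$. \qed

\begin{theorem}\label{thm:w}
Let $n\ge3$, let $\lambda$ be a distribution of $W$ with a pdf, and let
$\kappa>0$. There is a constant $C$ such that every distribution $\nu$ of $W$
with $\|\nu-\lambda\|\le2-\kappa$ is within $C\eps(\nu)$ of a Wishart
distribution.
\end{theorem}

\pf Extend $\nu$ and $\lambda$ by letting $\mu$, given $W$, be normal with mean
0 and covariance $W^{-1}$. This preserves $\|\nu-\lambda\|$. Given $W$, the
blocks $\mu_1$ and $\xi_2$ are independent centered normal vectors with
covariances $W_{11.2}^{-1}$ and $W_{22}$. So the extension also preserves each
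$\eps_A(\nu)$. Apply Theorem~\ref{thm:nw} and take the marginal of $W$. \qed

\section{Approximate versus Exact Parameter Independence}

The lower bound $\eps(\nu)/3$ shows that the linear rate cannot be improved.
The assumption $n\ge3$ is needed already for $\eps(\nu)=0$, since for $n=2$ a
Wishart pdf may be multiplied by a function of $w_{12}$ (Geiger and Heckerman,
2002). The assumption $\kappa>0$ is needed as well, even if only priors with a
pdf are admitted.

\begin{theorem}
For every $n\ge3$ there are distributions $\nu$ of $W$, each with a pdf, for
which $\max_A\eps_A(\nu)$ is arbitrarily small while $\|\nu-\omega\|\ge1/2$ for
every Wishart $\omega$. The same holds in the normal-Wishart case.
\end{theorem}

\pf Let the entries $w_{lm}$, $l\le m$, be independent. Take the diagonal
entries uniform on $[1,2]\cup[3,4]$ and the others uniform on
$[-\delta,\delta]$, where $\delta<1/(2n)$. Then $W>I/2$. Given
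$(W_{12},W_{22})$, the distribution of $W_{11.2}$ is that of $W_{11}$ shifted by
a matrix of size $O(\delta^2)$. Such a shift changes the distribution by
$O(\delta)$ in norm, so $\eps_A(\nu)=O(\delta)$.

Under a Wishart distribution $w_{11}$ has a gamma density, which is unimodal.
So $[2,3]$ is at least as probable as one of $[1,2]$ and $[3,4]$. Under $\nu$
the three probabilities are $0$, $1/2$, and $1/2$. One of them therefore
differs by at least $1/4$, and the norm is at least $1/2$. For the
normal-Wishart case, extend $\nu$ as in the proof of Theorem~\ref{thm:w}. \qed

\vspace{1ex}
Dependence can also be measured by mutual information. Let $I$ be the largest
mutual information between $P_A$ and $P^A$ over our six sets. By Pinsker's
inequality, Theorem~\ref{thm:nw} gives $\|\nu-\omega\|\le C\sqrt{2I}$. The
exponent $1/2$ is sharp. Indeed, take
$\nu=(1+s\psi_1(P_A)\psi_2(P^A))\,\omega$, with $\psi_1$ and $\psi_2$ bounded,
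centered, and nonzero. Then $\eps_A(\nu)$ is proportional to $|s|$, while $I$
is at most the relative entropy of $\nu$ with respect to $\omega$, which is
$O(s^2)$.

We return to DAG models. Suppose that a prior is specified for the regression
of each variable on each possible parent set, and that every DAG receives the
product of the priors of its regressions. Each ordering $o$ then induces a
distribution $\nu_o$ of $(\mu,W)$. Geiger and Heckerman require all the $\nu_o$
to coincide. This leads to the normal-Wishart marginal likelihood, known as the
BGe score (see also Kuipers, Moffa, and Heckerman, 2014).

\begin{corollary}
Let $n\ge3$, and let $\lambda$, $\kappa$, $\nu$, and $C$ be as in
Theorem~\ref{thm:nw}. Suppose $\|\nu_o-\nu\|\le\delta$ for every ordering $o$.
Then there is one normal-Wishart prior whose marginal likelihoods $p_\omega$
satisfy
\[
\int|p(x\,|\,m)-p_\omega(x\,|\,m)|\,dx\le n(3C+1)\,\delta
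\]
for every DAG $m$ and every size of the sample $x$.
\end{corollary}

\pf An ordering that begins with $A$ shows that $\eps_A(\nu)\le3\delta$. So
there is a normal-Wishart $\omega$ with $\|\nu_o-\omega\|\le(3C+1)\delta$ for
all $o$. The prior of each regression is a marginal of some $\nu_o$, so it is
within $(3C+1)\delta$ of the corresponding marginal of $\omega$. Errors add
over the $n$ factors of a product, and passing from parameters to data does not
increase the norm. \qed

\vspace{1ex}
It follows that, under any prior on DAGs, the two posterior distributions on
DAGs differ in expected norm by at most $2n(3C+1)\delta$, whatever the sample
size.

\section{Discussion}

The restriction found by Geiger and Heckerman does not come from insisting on
exact independence. Among priors with a given overlap, any departure from the
conjugate family produces dependence of the same order, and this dependence is
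visible in one of six statements. In particular, approximate validity of those
six implies approximate validity of (\ref{eq:ind}) for every $A$, with the loss
of only a constant factor.

Our constant $C$ comes from a compactness argument and is not explicit. It
would be useful to know how it grows with $n$ and $1/\kappa$. We have also not
treated the third characterization of Geiger and Heckerman, in which $W$ is
known. Its stability belongs to the theory of the Skitovich--Darmois theorem.

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Acz\'el, J. (1966). {\em Lectures on Functional Equations and Their
Applications}. Academic Press.
\item Bianchi, G. and Egnell, H. (1991). A note on the Sobolev inequality.
{\em J. Funct. Anal.} 100, 18--24.
\item Geiger, D. and Heckerman, D. (2002). Parameter priors for directed
acyclic graphical models and the characterization of several probability
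distributions. {\em Ann. Statist.} 30, 1412--1440. Corrected version,
arXiv:2105.03248.
\item Golse, F., Lions, P.-L., Perthame, B., and Sentis, R. (1988). Regularity
of the moments of the solution of a transport equation. {\em J. Funct. Anal.}
76, 110--125.
\item Kadec, M. I. and Pe{\l}czy\'nski, A. (1962). Bases, lacunary sequences
and complemented subspaces in the spaces $L_p$. {\em Studia Math.} 21, 161--176.
\item Kagan, A. M., Linnik, Yu. V., and Rao, C. R. (1973).
{\em Characterization Problems in Mathematical Statistics}. Wiley.
\item Ko{\l}odziejek, B. (2017). The Matsumoto--Yor property and its converse
on symmetric cones. {\em J. Theoret. Probab.} 30; arXiv:1409.5256.
\item Kuipers, J., Moffa, G., and Heckerman, D. (2014). Addendum on the scoring
of Gaussian directed acyclic graphical models. {\em Ann. Statist.} 42,
1689--1691.
\item Letac, G., Piccioni, M., and Weso{\l}owski, J. (2026). GIG random
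matrices and a Yang--Baxter extension of the Matsumoto--Yor property.
arXiv:2602.12713.
\item Letac, G. and Weso{\l}owski, J. (2000). An independence property for the
product of GIG and gamma laws. {\em Ann. Probab.} 28, 1371--1383.
\item Lukacs, E. (1977). Stability theorems. {\em Adv. Appl. Probab.} 9,
336--361.
\item Mahvari, M. M. and Kramer, G. (2023). Stability of Bernstein's theorem
and soft doubling for vector Gaussian channels. {\em IEEE Trans. Inform.
Theory} 69.
\item Massam, H. and Weso{\l}owski, J. (2006). The Matsumoto--Yor property and
the structure of the Wishart distribution. {\em J. Multivariate Anal.} 97,
103--123.
\item Spiegelhalter, D. and Lauritzen, S. (1990). Sequential updating of
conditional probabilities on directed graphical structures. {\em Networks} 20,
579--605.
\end{list}

\section*{Appendix}

We prove Theorem~\ref{thm:two}. The plan is to establish convergence to an
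exact solution and then to linearize around it, as in the stability argument of
Bianchi and Egnell (1991). We use two published characterizations.

\begin{theorem}[Letac and Weso{\l}owski, 2000, Theorem 4.1]\label{thm:LW}
Let $X$ and $Y$ be independent, positive, nonconstant random variables. If
$1/(X+Y)$ and $1/X-1/(X+Y)$ are independent, then for some $s,t_1,t_2>0$ the
variables $X$ and $Y$ have densities proportional to
$x^{-s-1}e^{-t_1x-t_2/x}$ and $y^{s-1}e^{-t_1y}$.
\end{theorem}

\begin{theorem}[Skitovich--Darmois; see Kagan et al., 1973]\label{thm:SD}
If two linear forms in independent random variables are independent, then every
variable with nonzero coefficients in both forms is normal or constant.
\end{theorem}

We also need two facts about bounded sequences of positive measures on an open
set. Call such a sequence $r$ {\em regular} if for every $\delta>0$ it is
eventually within $\delta$ of a tame sequence. Call it {\em singular} if
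$\|r\wedge r'\|\to0$ for every tame, and hence every regular, sequence $r'$.
Both notions are invariant under diffeomorphisms. Products, marginals, and
positive minorants of regular sequences are regular. A product with a singular
factor is singular, because $\|r\wedge r'\|$ does not decrease on taking
marginals. The first lemma is a form of the subsequence splitting of Kadec and
Pe{\l}czy\'nski (1962).

\begin{lemma}\label{lem:split}
Along a subsequence, $r$ is the sum of a regular and a singular sequence. The
two parts are unique up to $o(1)$.
\end{lemma}

\pf Fix a finite measure $\lambda_0$ with a positive continuous density. We may
assume that $e_N=\lim\|r\wedge N\lambda_0\|$ exists for each integer $N$. Let
$N$ tend to infinity so slowly along the sequence that
$\|r\wedge N\lambda_0\|\to\sup_Ne_N$. Then $r\wedge N\lambda_0$ is regular. The
remainder is carried by a set of $\lambda_0$-measure at most $\|r\|/N$, so it
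is singular. Given two decompositions, each regular part has overlap $o(1)$
with the other singular part. It is therefore dominated by the other regular
part, up to $o(1)$. \qed

\vspace{1ex}
The second lemma is a simple averaging estimate, of the kind introduced by
Golse, Lions, Perthame, and Sentis (1988).

\begin{lemma}\label{lem:smooth}
Let $f(\mu,s)$ and $g(e,\tau,b)$ be the densities of tame sequences on $\R^2$
and on $\{b\ne0\}\subset\R^3$. The images of $f\otimes g$ under the map
$(e+b\mu,\;\tau+b^2s)$ form a relatively compact subset of $L^1(\R^2)$.
\end{lemma}

\pf The image $h$ has Fourier transform
\[
\hat h(t)=\int\hat g(t,b)\,\hat f(bt_1,b^2t_2)\,db,
\]
where $g$ is transformed in its first two variables, and $b$ ranges over a
fixed compact set not containing 0. Let $\tilde f$ be the transform of $f$ in
its first variable. By the Cauchy--Schwarz inequality,
$|\hat f(t_1,t_2)|^2\le C\int|\tilde f(t_1,s)|^2ds$. By Plancherel's theorem,
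the right side has bounded integral in $t_1$. Hence
$\int|\hat f(bt_1,b^2t_2)|^2db\le C/|t_1|$. Exchanging the variables bounds the
same integral by $C/|t_2|$. Therefore
\[
\int|t|\,|\hat h(t)|^2dt\le C\int\!\!\int|\hat g(t,b)|^2\,db\,dt\le C'.
\]
The functions $h$ have bounded mass and are supported in a fixed compact set.
By Rellich's theorem they are relatively compact in $L^2$, and so in $L^1$. \qed

\vspace{1ex}
\noindent{\bf Proof of Theorem~\ref{thm:two}:}
Write $x=w_{11}$, $y=w_{22}$, $z=w_{12}$, $u=x-z^2/y$, and $v=y-z^2/x$. Put
\[
\theta_1=(\mu_1,u),\quad\phi_1=(\xi_2,y,z),\qquad
\theta_2=(\mu_2,v),\quad\phi_2=(\xi_1,x,z).
\]
Let $\pi_i$ and $g_i$ be the distributions of $\theta_i$ and $\phi_i$, so that
$\|\nu-\pi_i\otimes g_i\|\le\eps$.

\vspace{1ex}
\noindent{\em Step I. Conditioning on $z$.}
Since $z$ is a component of $\phi_i$, the norm $\|\nu-\pi_i\otimes g_i\|$ is
the average of the corresponding norms conditional on $z$. By anchoring, a
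fixed compact subset of $\{z\ne0\}$ has probability at least $2c$, for a fixed
$c>0$. With probability at least $c$, its conditional probability given $z$ is
then at least $c$. By Markov's inequality, we can choose such a value of $z$
at which both conditional norms are $O(\eps)$.

The chosen values may be assumed to converge to a nonzero limit. After
rescaling the first variable, which preserves the hypotheses and the
conclusion, they all equal 1. Let $\sigma$ be the conditional distribution on
the slice $\Lambda=\{z=1\}$. For a measure on $\Lambda$, a subscript $i$ denotes
the marginal of $\theta_i$ and a superscript $i$ that of $\phi_i$. Then $\sigma$
gives mass at least $c$ to a fixed compact set, and
\begin{equation}\label{eq:slice}
\sigma=\sigma_i\otimes\sigma^i+O(\eps),\qquad\sigma_i=\pi_i+O(\eps),
\qquad i=1,2.
\end{equation}

On $\Lambda$ we have $uy=vx=xy-1$ and
\begin{equation}\label{eq:rel}
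x=u+1/y,\quad y=v+1/x,\qquad\xi_1=x\mu_1+\mu_2,\quad\xi_2=\mu_1+y\mu_2.
\end{equation}
Any two of $u,v,x,y$ are smooth coordinates for $W$. The pair $(u,v)$ ranges
over all of $\R_+^2$, where $\R_+=(0,\infty)$, because $(x,y)=(tu,tv)$ with
$t>1$ solving $uv\,t(t-1)=1$. Given $W$, any two of $\mu_1,\mu_2,\xi_1,\xi_2$
are linear coordinates for $\mu$. So any two of
$\theta_1,\theta_2,\phi_1,\phi_2$ are smooth coordinates on $\Lambda$.

\vspace{1ex}
\noindent{\em Step II. The weak limit of $W$.}
Let $(u,v,x,y)$ converge in distribution, under $\sigma$, in the compact space
$[0,\infty]^4$. In the limit the first two relations of (\ref{eq:rel}) hold,
$u$ is independent of $y$, and $v$ is independent of $x$. The relations give
three identities between events:
\begin{align*}
E_1&=\{u\in\R_+,\,y\in\R_+\}=\{v\in\R_+,\,x\in\R_+\},
 &&\mbox{on which }x>1/y,\ y>v;\\
E_0&=\{u=0,\,y\in\R_+\}=\{v=0,\,x\in\R_+\},
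 &&\mbox{on which }x=1/y;\\
E_\infty&=\{u=\infty,\,y\in\R_+\}=\{v\in\R_+,\,x=\infty\},
 &&\mbox{on which }y=v.
\end{align*}
The event $E_1$ has positive probability. Suppose $E_0$ did too. By
independence, each of $x$ and $y$ would have the same distribution given $E_0$
as given $E_1$. Then $x$ and $1/y$ would be identically distributed given
$E_1$, although $x>1/y$ there. So $E_0$ is null. The same argument, applied to
$y$ and $v$, shows that $E_\infty$ is null. By independence $u\in\R_+$ almost
surely, and by symmetry so is $v$. Thus $W$ is tight under $\sigma$.

The limit of $u$ is nonconstant because $\pi_1$ is anchored. The limit of $y$
is nonconstant too, since otherwise the independent variables $x$ and $v$
would be injective functions of $u$. Apply Theorem~\ref{thm:LW} with $X=1/y$
and $Y=u$. The limit of $(x,y)$ has a density proportional to
\begin{equation}\label{eq:xy}
(xy-1)^{s-1}e^{-t_1x-t_2y}.
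\end{equation}

\vspace{1ex}
\noindent{\em Step III. The weak limit of $\mu$.}
First consider any distribution on $\Lambda$ with marginal (\ref{eq:xy}) under
which $\theta_i$ and $\phi_i$ are exactly independent for $i=1,2$. We claim
that, given $W$,
\begin{equation}\label{eq:mu}
\mu\mbox{ is normal with mean }\eta\mbox{ and covariance }\gamma W^{-1},
\end{equation}
for constants $\eta\in\R^2$ and $\gamma\ge0$.

Given $W$, the variables $\mu_1$ and $\xi_2$ are independent, and so are
$\mu_2=(\xi_2-\mu_1)/y$ and $\xi_1=u\mu_1+\xi_2/y$. By Theorem~\ref{thm:SD},
$\mu$ is conditionally normal, possibly degenerate. If $\Gamma$ is its
covariance, the two independences say that $\Gamma W$ is diagonal. Since
$\Gamma$ is symmetric and $z\ne0$, this gives $\Gamma=\gamma(W)W^{-1}$. The
conditional distributions of $\mu_1,\mu_2,\xi_1,\xi_2$ depend only on
$u,v,x,y$, respectively. So $\gamma$ is almost everywhere a function of $u$ and
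also a function of $v$, and it is therefore constant.

Denote the four conditional means by $\eta_1(u)$, $\eta_2(v)$, $e_1(x)$, and
$e_2(y)$. For almost all $(u,y)$,
\[
e_1(u+1/y)=u\,\eta_1(u)+e_2(y)/y.
\]
This is Pexider's equation in $u$ and $1/y$, whose measurable solutions are
affine almost everywhere. (On a compact interval, each function equals a sum or
difference of values of the other two that can be chosen uniformly bounded. So
all three are locally essentially bounded, and one may differentiate in the
sense of distributions.) Hence $\eta_1(u)=\eta_1+b_1/u$, and by symmetry
$\eta_2(v)=\eta_2+b_2/v$. The last relation in (\ref{eq:rel}) now reads
\[
e_2(y)=\eta_1+y\eta_2+b_2+(b_1+b_2/y)/u.
\]
This forces $b_1=b_2=0$ and proves (\ref{eq:mu}).

Next we prove that $\mu$ is tight under $\sigma$. Let $N(L)$ be the largest of
the probabilities that $|\mu_1|$, $|\mu_2|$, $|\xi_1|$, or $|\xi_2|$ exceeds
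$L$. Let $L_0$ be the least $L\ge1$ with $N(L)\le1/4$. For $W$ in a compact set
$K$ there is a constant $C_K$ such that, if two of the four variables are
bounded by $L$, then all are bounded by $C_KL$. For example, if $|\mu_1|>C_KL$
and $|\xi_2|\le L$, then both $|\mu_2|$ and $|\xi_1|$ exceed $L$. Using
(\ref{eq:slice}) on both sides of this and the three analogous implications, we
get, for $L\ge L_0$,
\[
\tfrac34N(C_KL)\le N(L)^2+\sigma(W\notin K)+O(\eps).
\]
Since $W$ is tight, the number $q=\lim_{C\to\infty}\limsup N(CL_0)$ satisfies
$\frac34q\le q^2$. Also $q\le1/4$, so $q=0$ and $\mu/L_0$ is tight.

Every weak limit of $(\mu/L_0,W)$ has the form (\ref{eq:mu}). Suppose
$L_0\to\infty$ along a subsequence. By Step I, the limit gives mass at least
$c$ to $\{\mu=0\}$, so $\eta=0$ and $\gamma=0$. This contradicts
$N(L_0/2)>1/4$. Hence $L_0$ is bounded.

We conclude that $\sigma$ converges weakly to a distribution $\omega$ given by
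(\ref{eq:xy}) and (\ref{eq:mu}). Here $\gamma>0$, because $\pi_1$ is anchored.
Let $\cal E$ be the family of all such distributions with
$s,t_1,t_2,\gamma>0$. Their densities in $(\xi,x,y)$ are proportional to
$ke^{-\ell}$, with $\beta=s-3/2$ and $a=1/(2\gamma)$. So $\cal E$ is an
exponential family with an open parameter set and the six statistics
\begin{equation}\label{eq:stat}
\log|W|,\quad\xi'W^{-1}\xi,\quad\xi_1,\quad\xi_2,\quad x,\quad y.
\end{equation}
By (\ref{eq:factor}), each member makes $\theta_i$ independent of $\phi_i$, and
gives $\theta_1$ and $\theta_2$ normal-Wishart distributions with the same
indices. In view of (\ref{eq:slice}), it remains to show that $\sigma$ is
within $O(\eps)$ of members of $\cal E$ whose parameters tend to that of
$\omega$.

\vspace{1ex}
\noindent{\em Step IV. Convergence in norm.}
Here we return to $\nu$, in which $z$ varies. Let $r\le g_1$ be tame on
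$\{z\ne0\}$, with mass bounded away from zero. With
$(e,\tau,b)=(\xi_2/y,\,1/y,\,-z/y)$ as coordinates for $\phi_1$, we have
\begin{equation}\label{eq:maps}
\begin{split}
(\mu_2,\,1/v)&=(e+b\mu_1,\ \tau+b^2/u),\\
\phi_2&=(u\mu_1+z\xi_2/y,\ u+z^2/y,\ z).
\end{split}
\end{equation}
For fixed $\theta_1$, the first formula is a submersion in $\phi_1$, and the
second is a diffeomorphism from $\{z\ne0\}$ onto its image. The sequence
$\pi_1$ is tight by Steps II and III. It follows that the $\theta_2$- and
$\phi_2$-marginals of $\pi_1\otimes r$ are regular.

Now $\pi_1\otimes r\le\pi_2\otimes g_2+o(1)$. Split $\pi_2$ and $g_2$ by
Lemma~\ref{lem:split}. Each resulting product with a singular factor has
overlap $o(1)$ with $\pi_1\otimes r$, as one sees by taking the marginal of
that factor. So $\pi_1\otimes r$ is dominated, up to $o(1)$, by the product of
the regular parts. Hence $\pi_1$ is regular, and by symmetry so is $\pi_2$.

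Let $g_i^*$ be the regular part of $g_i$. Its mass is bounded away from zero.
Uniqueness of the regular part of $\nu$ gives
\[
\pi_1\otimes g_1^*=\pi_2\otimes g_2^*+o(1).
\]
Take the marginal of $\theta_2$. On the right we get $\|g_2^*\|\,\pi_2$. On the
left, by (\ref{eq:maps}) and Lemma~\ref{lem:smooth}, we get a sequence that for
each $\delta>0$ is eventually within $\delta$ of a compact subset of $L^1$. So
a subsequence of $\pi_2$ converges in norm, necessarily to $\omega_2$.

On the slice, $(\xi_2,y)=(v\mu_2,v)+(\xi_1/x,1/x)$. By (\ref{eq:slice}),
$\sigma^1$ is therefore, up to $o(1)$, the convolution of a fixed density with
a weakly convergent sequence of distributions. Such convolutions converge in
norm. By the symmetric argument $\pi_1$ converges in norm, and so
$\|\sigma-\omega\|\to0$.

\vspace{1ex}
\noindent{\em Step V. The linearized equation.}
Fix a compact neighborhood of the parameter of $\omega$. Among the
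corresponding members of $\cal E$, let $\hat\omega$ be nearest to $\sigma$, and
put $d=\|\sigma-\hat\omega\|$. Then $d\to0$, and the parameter of $\hat\omega$
tends to that of $\omega$. We must show that $d=O(\eps)$. Suppose instead that
$d>0$ and $\eps/d\to0$ along a subsequence. Put $m=(\sigma-\hat\omega)/d$.
Expanding the product in (\ref{eq:slice}) gives
\begin{equation}\label{eq:lin}
m=m_i\otimes\omega^i+\omega_i\otimes m^i+o(1),\qquad i=1,2,
\end{equation}
because the quadratic term $d\,m_i\otimes m^i$ has norm at most $d$.

We gain regularity by integrating the equation, as is usual for functional
equations (Acz\'el, 1966). Fix smooth compactly supported functions
$\chi(\theta_1)$ and $\psi(\phi_1)$ with $\int\psi\,d\omega^1=1$. Multiply both
forms of (\ref{eq:lin}) by $\chi\psi$ and take the marginal of $\theta_1$.
Since $(\theta_1,\theta_2)$ and $(\theta_1,\phi_2)$ are coordinate systems, we
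obtain
\[
\chi m_1=-\Bigl(\int\psi\,dm^1\Bigr)\chi\omega_1
+\Bigl(\int Q_1(\theta_1,\cdot)\,dm_2+\int Q_2(\theta_1,\cdot)\,dm^2\Bigr)
d\theta_1+o(1),
\]
with fixed smooth compactly supported kernels $Q_1$ and $Q_2$. By the
Arzel\`a--Ascoli theorem, a subsequence of $m_1$ converges in norm on compact
sets to a finite signed measure with a smooth density. The same argument
applies to $m_2$, $m^1$, and $m^2$. Write the limits as $A_i\omega_i$ and
$B_i\omega^i$. By (\ref{eq:lin}),
\[
\Phi:=A_1(\theta_1)+B_1(\phi_1)=A_2(\theta_2)+B_2(\phi_2).
\]

We solve this equation by mixed differentiation, following the appendix of
Geiger and Heckerman (2002). Regard $A_1$ as a function of
$(p_1,u)=(\xi_1-\xi_2/y,\,x-1/y)$, and $A_2$ as a function of
$(p_2,v)=(\xi_2-\xi_1/x,\,y-1/x)$. Each statistic in (\ref{eq:stat}) is a
solution, so it may be subtracted from $\Phi$.

Applying $\partial_{\xi_1}\partial_{\xi_2}$ and using $uy=vx$ gives
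$u\,\partial_{p_1}^2A_1=v\,\partial_{p_2}^2A_2$. Both sides are constant,
because $\theta_1$ and $\theta_2$ vary freely. After subtracting a multiple of
$\xi'W^{-1}\xi$, we have $A_1=p_1a_1(u)+b_1(u)$ and $A_2=p_2a_2(v)+b_2(v)$.

Applying $\partial_{\xi_1}\partial_y$ and $\partial_{\xi_2}\partial_x$ gives
$xa_1'=-y^2a_2'$ and $ya_2'=-x^2a_1'$. Since $xy\ne1$, both $a_i$ are constant.
Subtracting multiples of $\xi_1$ and $\xi_2$ makes them zero.

Applying $\partial_x\partial_y$ gives $u^2b_1''(u)=v^2b_2''(v)$, so this too is
a constant. Subtracting multiples of $\log|W|$, $x$, and $y$ makes $A_1$ and
$A_2$ constant. What is left of $\Phi$ is a function of $\phi_1$ and also of
$\phi_2$, hence a constant. Thus the original $\Phi$ is an affine function of
the statistics (\ref{eq:stat}).

\vspace{1ex}
\noindent{\em Step VI. No mass escapes.}
Put $\alpha_i=|m_i-A_i\omega_i|$ and $\rho_i=|m^i-B_i\omega^i|$. These are
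bounded sequences of positive measures that tend to zero on every compact set.
Since $\omega_i$ is a fixed finite measure, $\alpha_i\otimes\omega^i$ and
$\omega_i\otimes\rho_i$ have overlap $o(1)$. So (\ref{eq:lin}) gives
\begin{equation}\label{eq:abs}
|m-\Phi\omega|=\alpha_i\otimes\omega^i+\omega_i\otimes\rho_i+o(1),
\qquad i=1,2.
\end{equation}

Take the image of this measure under $(u,v,x,y)$, and let $Z$ be a weak limit
on $[0,\infty]^4$. The identities of Step II hold $Z$-almost everywhere. Write
${\cal L}(\cdot)$ for the distribution of a variable under $\omega$. By
(\ref{eq:abs}), the $(u,y)$-marginal of $Z$ has the form
$\bar\alpha\otimes{\cal L}(y)+{\cal L}(u)\otimes\bar\rho$, and the
$(v,x)$-marginal has the analogous form. We show that $Z$ is carried by $E_1$.
\begin{itemize}
\item On $E_0$, the marginals of $x$ and $y$ are proportional to ${\cal L}(x)$
and ${\cal L}(y)$. But $x=1/y$ on $E_0$, whereas $x>1/y$ under $\omega$. So
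$Z(E_0)=0$.
\item On $E_\infty$, the marginals of $y$ and $v$ are proportional to
${\cal L}(y)$ and ${\cal L}(v)$. But $y=v$ on $E_\infty$, whereas $y>v$ under
$\omega$. So $Z(E_\infty)=0$. By symmetry, $\{u\in\R_+,\,y=\infty\}$ is null.
\item By the form of the marginals, the event that neither $u$ nor $y$ lies in
$\R_+$ is null, and likewise for $v$ and $x$. The latter event contains
$\{y=0\}$, on which $v=0$ and $x=\infty$.
\end{itemize}
These cases exhaust the complement of $E_1$. Hence $W$ is tight under the
measures (\ref{eq:abs}).

It follows that, under $\alpha_1\otimes\omega^1$, we have $|\mu_1|\to\infty$ in
measure while $\xi_2$ is tight. Under $\omega_1\otimes\rho_1$ the roles of
these two variables are reversed. Any two of $\mu_1,\mu_2,\xi_1,\xi_2$determine the others, so in both cases $|\mu_2|\to\infty$ and
$|\xi_1|\to\infty$ in measure. On the other hand, (\ref{eq:abs}) with $i=2$
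shows that the upper limit of the mass of $\{|\mu_2|>L,\ |\xi_1|>L\}$ tends to
zero as $L\to\infty$. Therefore $\|\alpha_1\|+\|\rho_1\|\to0$, which says that
$m\to\Phi\omega$ in norm.

In particular $\int\Phi\,d\omega=0$. Move the natural parameter of $\hat\omega$
by $d$ times the vector of coefficients of the statistics (\ref{eq:stat}) in
$\Phi$. The new parameter eventually lies in our neighborhood, and its
distribution equals $\hat\omega+d\,\Phi\omega+o(d)=\sigma+o(d)$. This
contradicts the minimality of $d$. Hence $d=O(\eps)$, and
$\pi_i=\hat\omega_i+O(\eps)$ for $i=1,2$. \qed

\end{document}
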